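# Trading Random Bits for Communication in Distributed Frequency Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that $n$ nodes hold $N$ items from a universe of size $u$, and that a coordinator, linked to each node by a private channel, must estimate item frequencies within $\varepsilon N$. Huang, Yi, Liu and Chen showed that sampling lowers the cost from $O(n/\varepsilon)$ words to $O(\sqrt n/\varepsilon)$. We ask how much of this saving survives when the whole system has only $K$ random seeds, that is, $\log K$ random bits. We assume $n\le 1/(64\varepsilon^2)$, $N\ge n/\varepsilon$ and $u\ge(n/\varepsilon)^2$.**

**If the error is measured in root mean square, the optimal cost is $\Theta(n\log u/(\varepsilon\sqrt K))$ bits for all $K\le n$. If each estimate need only be correct with probability $2/3$, one-round algorithms with arbitrary messages still need $\Omega(n/(\varepsilon\sqrt{K\log n}))$ bits, for $K$ up to a small constant times $n/\log n$. A second round changes the exponent: for $K$ up to about $n^{1/4}$, the optimal cost is $\Theta(n\log u/(\varepsilon K))$ bits, and two rounds attain it. Our algorithms use fixed tables obtained by the probabilistic method.**

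## I. Introduction

Consider $n$ machines, each of which has counted the items in its own part of a large data set. A coordinator wants approximate global counts, and communication is the scarce resource. A deterministic algorithm must allow for all $n$ rounding errors pointing the same way. Under independent sampling the errors mostly cancel, which saves a factor of $\sqrt n$ [9]. In this paper we study how much randomness this cancellation requires, and what can be done with less.

### A. Problem definition

We use the notation of [9]. Node $j$ holds $x_{i,j}$ copies of item $i\in[u]$. The global count of $i$ is $y_i=\sum_jx_{i,j}$, and $N=\sum_iy_i$ is known to all parties. Each node has a private two-way channel to the coordinator. Messages are self-delimiting, and the transcript of a channel determines whose turn it is and when the conversation ends.

A *$K$-seed algorithm* draws a uniform seed $k\in[K]$, known to all parties, and is otherwise deterministic. Its *cost* is the maximum over inputs of the expected number of bits sent. In a *one-round* algorithm each node sends one message and the coordinator sends none. In a *two-round* algorithm the coordinator may then send each node a request, which the node answers.

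Let $Y_i$ be the coordinator's estimate of $y_i$. We call an algorithm

- *valid* if $\mathbf E[(Y_i-y_i)^2]\le(\varepsilon N)^2$ for every input and every $i$;
- *accurate* if $\Pr[|Y_i-y_i|\le\varepsilon N]\ge2/3$ for every input and every $i$.

Validity is the variance requirement of [9], extended to biased estimators. By Markov's inequality, an algorithm that is valid for $\varepsilon/2$ is accurate for $\varepsilon$.

Throughout, $n$ exceeds a sufficiently large constant, and
$$n\le 1/(64\varepsilon^2),\qquad N\ge n/\varepsilon,\qquad u\ge(n/\varepsilon)^2.\tag{1}$$
Up to a constant, the first condition is the regime in which [9] improves on uniform sampling. A *word* is $O(\log u)$ bits. All our upper bounds absorb an extra $O(n)$ words, so they also cover announcing the seed.

### B. Preliminaries and previous results

Reporting all local counts above $\varepsilon N/n$ is a deterministic solution with $O(n/\varepsilon)$ reports, and [9] records the conjecture that it is optimal. The linear sampling function of [9] needs $O(\sqrt n/\varepsilon)$ reports, which Bloom filters compress to $O(\sqrt n/\varepsilon)$ bits. Woodruff and Zhang [13] proved a matching bound for the closely related heavy hitter problem, with any number of rounds. Thus, with unlimited randomness, interaction saves at most a logarithmic factor in the worst case.

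Two general tools apply between these extremes. Newman's argument [11] reduces the number of seeds to roughly the description length of the input. This is of order $(n/\varepsilon)\log u$ after the counts are rounded. In the other direction, running all seeds shows that $K$ seeds save at most a factor of $K$ over determinism; Canetti and Goldreich [2] study such trade-offs. These tools leave a polynomial gap for frequency estimation.

### C. Our results

The table gives our main bounds, in bits, under (1). The letter $c$ denotes a sufficiently small positive constant.

| Guarantee | Rounds | Range of $K$ | Upper bound | Lower bound |
|---|---|---|---|---|
| valid | any (one suffices) | $K\le n$ | $O\big(\frac{n\log u}{\varepsilon\sqrt K}\big)$ | $\Omega\big(\frac{n\log u}{\varepsilon\sqrt K}\big)$ |
| accurate | one | $K\le cn/\ln n$ | $O\big(\frac{n\log u}{\varepsilon\sqrt K}\big)$ | $\Omega\big(\frac{n}{\varepsilon\sqrt{K\log n}}\big)$ |
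| accurate | any (two suffice) | $200K^4(1+\ln K)^3\le n$ | $O\big(\frac{n\log u}{\varepsilon K}\big)$ | $\Omega\big(\frac{n\log u}{\varepsilon K}\big)$ |

Section III proves the first row. Linear sampling can be run with $\log n$ random bits in total, whatever $\varepsilon$ and $u$ are. Each random bit removed then costs a factor of $\sqrt2$, and no valid algorithm does better. The case $K=1$ confirms the deterministic conjecture in our model.

That lower bound exploits a single bad seed, which an accurate algorithm is allowed to have. Section IV shows that the $\sqrt K$ law nevertheless persists in one round, up to logarithmic factors, for all encoders and decoders. The proof hides a different part of the answer from each seed. We also show that if one round must make *all* estimates correct at once, then $\Omega(n/\varepsilon)$ bits are needed whenever $K\le c/(n\sqrt\varepsilon)$.

Section V shows that the $\sqrt K$ law fails with two rounds. For example, let $u$ be polynomial in $n$ and $K=\lfloor n^{1/4}/\ln n\rfloor$. Then two rounds cost $O(n^{3/4}\log^2n/\varepsilon)$ bits, while one round needs $\Omega(n^{7/8}/\varepsilon)$. By the first row, no analysis through variance can establish this gain.

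## II. Related work

The ideas of [9] have been extended to continuous tracking [10] and to $\ell_p$ heavy hitters and frequency moments [7]. Huang and Yi [8] bound the communication of distributed $\varepsilon$-approximations through discrepancy, and theirs is the closest work on deterministic lower bounds. To our knowledge, this literature does not give a trade-off with the number of random bits.

Our deterministic bound, Lemma 3.3, is a short cut-and-paste argument. It is in the spirit of the private-message lower bounds of Chakrabarti and Kale [3], and we claim no novelty for its method. We need it with the factor $\log u$ and for expected cost.

The randomness needed to estimate an average from samples was studied by Canetti, Even and Goldreich [1]. The entropy-loss bound of Radhakrishnan and Ta-Shma [12] limits averaging samplers, and is the closest analogue of our $\sqrt K$ law. It does not apply when nodes encode many items jointly or when the decoder is arbitrary.

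Section V uses the tournaments that Erdős [4] constructed for Schütte's problem. Treating the seeds as players who cannot all be wrong is an idea borrowed from hat-guessing puzzles [6].

## III. An Optimal Trade-off for Valid Algorithms

Both of our algorithms start with the following form of linear sampling. Fix a unit $w>0$ and let $a_{i,j}=\lfloor x_{i,j}/w\rfloor$. This rounding changes each $y_i$ by at most $nw$. Node $j$ has a fixed permutation $r_j$ of $[K]$. Under seed $k$, it reports $(i,a_{i,j})$ whenever $a_{i,j}\ge r_j(k)$. The expected number of reports is at most
$$\sum_{i,j}a_{i,j}/K\le N/(wK).\tag{2}$$
For our choices of $w$, a report fits in a word.

Fix an item $i$. Values $a_{i,j}\ge K$ are always reported, and the coordinator adds them exactly. Put $a_j=a_{i,j}$ if $a_{i,j}<K$, and $a_j=0$ otherwise. It remains to estimate
$$A=\sum_ja_j,\qquad a\in\{0,\dots,K-1\}^n.$$
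Under seed $k$ the coordinator knows $R_k=|\{j:r_j(k)\le a_j\}|$. Note that $\sum_kR_k=A$.

*Lemma 3.1:* If $K\le n$, there are permutations $r_1,\dots,r_n$ such that $\sum_k(R_k-A/K)^2\le100n^2$ for every $a$.

*Proof:* The case $K=1$ is trivial. Otherwise, take independent uniform $U_{j,k}\in[0,1]$, and let $r_j(k)$ be the rank of $U_{j,k}$ among $U_{j,1},\dots,U_{j,K}$. For a unit vector $z\in\mathbb R^K$ with $\sum_kz_k=0$, put
$$X_j(z)=\sup_t\Big|\sum_kz_k\mathbf 1[U_{j,k}\le t]\Big|.$$
For each $t$ the inner sum has mean zero. By symmetrization, $\mathbf EX_j(z)$ is at most twice the same expectation with independent random signs attached to the $z_k$. Given the $U_{j,k}$, the signed sums form a martingale in $t$ with final variance 1. Doob's $L^2$ inequality therefore gives $\mathbf EX_j(z)\le4$.

Changing $U_{j,k}$ changes $\sum_jX_j(z)$ by at most $|z_k|$, and the squares of these bounds sum to $n$. By McDiarmid's inequality,
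$$\Pr\Big[\sum_jX_j(z)>5n\Big]\le e^{-2n}.$$
The vectors $z$ have a $\frac12$-net of size at most $5^K<e^{2n}$. Fix the $U_{j,k}$ so that $\sum_jX_j(z)\le5n$ throughout the net.

For any $a$, the vector $D=(R_k-A/K)_k$ has sum zero, and $\langle z,D\rangle\le\sum_jX_j(z)\le5n$ on the net. Hence $\|D\|_2\le10n$. ■

*Theorem 3.2:* For $K\le n$, there is a valid one-round $K$-seed algorithm with cost $O(n\log u/(\varepsilon\sqrt K))$.

*Proof:* Estimate $A$ by $KR_k$. By Lemma 3.1, the root mean square error is at most $10n\sqrt K$. Including rounding, that of $Y_i$ is at most $11wn\sqrt K$. Take $w=\varepsilon N/(11n\sqrt K)$ and apply (2). ■

We now show that this cost cannot be improved.

*Lemma 3.3:* Let $\varepsilon\le\delta\le1/8$. There is an input distribution on which every deterministic algorithm with worst-case error at most $\delta N$ sends $\Omega(n\log u/\delta)$ bits in expectation.

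*Proof:* Let $d=\lfloor1/(8\delta)\rfloor$ and $v=\lfloor N/(nd)\rfloor\ge N/(2nd)$. Reserve item $u$ as a filler. From the other items form $d$ disjoint groups of size $Q=\lfloor(u-1)/d\rfloor\ge\sqrt u$.

Greedily choose a family $\mathcal S$ of sets, each containing one item per group, so that any two share at most $d/4$ items. Each choice excludes at most $2^dQ^{3d/4}$ sets, so $|\mathcal S|\ge Q^{d/4}/2^d\ge u^{d/16}$. In the input $I_S$, every node holds $v$ copies of each item of $S$, and node 1 also holds $N-ndv$ fillers. We draw $S$ uniformly from $\mathcal S$.

Call channel $j$ *revealing* for $S$ if no other $I_{S'}$ produces the same transcript on that channel. We claim that every $S$ has more than $n/4$ revealing channels.

Suppose not. For each non-revealing channel $j$, give node $j$ its input from some $I_{S'}$, $S'\ne S$, with the same transcript on that channel. By induction on the messages, all transcripts remain those of $I_S$, and so do all estimates. However, the total count of the items of $S$ falls by at least $\frac{3n}4\cdot\frac{3d}4\cdot v>N/4$. Some count thus falls by more than $N/(4d)\ge2\delta N$, a contradiction.

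Let $\ell=\lfloor\log_2|\mathcal S|\rfloor-3=\Omega(d\log u)$. A fixed channel is both revealing and shorter than $\ell$ bits for fewer than $2^\ell\le|\mathcal S|/8$ sets. So in expectation at least $n/4-n/8$ channels carry $\ell$ bits or more. ■

*Theorem 3.4:* With any number of rounds, a valid $K$-seed algorithm with $K\le n$ has cost $\Omega(n\log u/(\varepsilon\sqrt K))$. An accurate $K$-seed algorithm has cost $\Omega(n\log u/(\varepsilon K))$.

*Proof:* In a valid algorithm, every seed has error at most $\varepsilon\sqrt KN$ on every input and item. Apply Lemma 3.3 to each seed with $\delta=\varepsilon\sqrt K\le1/8$, and average over the seeds.

Given an accurate algorithm, run all $K$ seeds and take the median estimate of each item. This is a deterministic algorithm with error at most $\varepsilon N$ and at most $K$ times the cost. Apply Lemma 3.3 with $\delta=\varepsilon$. ■

## IV. Lower Bounds for One Round

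Both proofs in this section use inputs of the following form. Fix $1\le d\le1/\varepsilon$ and $v=\lfloor N/(nd)\rfloor\ge N/(2nd)$. Each node has its own vector $z\in\{-1,1\}^d$. For each $i\in[d]$, it holds $v$ copies of item $i$ if $z_i=1$, and $v$ fillers otherwise. Node 1 also holds $N-ndv$ fillers.

Write $M_{j,k}(z)$ for the message of node $j$ under seed $k$. With $z$ uniform, the cost is at least
$$\frac1K\sum_{j,k}H(M_{j,k}).\tag{3}$$
We use Pinsker's inequality in the form $\mathbf E[\mathbf E[z_i\mid W]^2]\le2I(z_i;W)$, for any random variable $W$.

*Theorem 4.1:* If $K\le cn/\ln n$, every accurate one-round $K$-seed algorithm has cost $\Omega(n/(\varepsilon\sqrt{K\log n}))$.

*Proof:* Let $\theta=(32K\ln n)^{-1/2}$ and $d=\lfloor\theta/(160\varepsilon)\rfloor$. Since $\theta^2n\ge1/(32c)$ and $1/\varepsilon\ge8\sqrt n$, we have $d\ge1$. Suppose that the cost is less than $nd/8$. We construct an input distribution on which the algorithm is not accurate.

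*1) Choosing an item.* For uniform $z$ we have $\sum_iI(z_i;M_{j,k})\le H(M_{j,k})$. By (3), some item $i$ has $\frac1K\sum_{j,k}I(z_i;M_{j,k})\le n/8$. Define
$$e_{j,k}(z)=z_i-\mathbf E[z_i\mid M_{j,k}],\qquad \alpha_k=\sum_j\mathbf E[z_ie_{j,k}].$$
Since $\mathbf E[z_ie_{j,k}]=1-\mathbf E[\mathbf E[z_i\mid M_{j,k}]^2]$, the $\alpha_k$ lie in $[0,n]$ and average at least $3n/4$. So at least half of the seeds have $\alpha_k\ge n/2$.

*2) Tilting the inputs.* Let $\sigma$ be uniform in $[-1,1]^K$. Let $\nu_{j,\sigma}$ be the signed measure with density
$$1+\theta\sum_k\sigma_ke_{j,k}(z)$$
relative to the uniform distribution. Its total mass is 1, and it has two further properties.

(a) The image of $\nu_{j,\sigma}$ under $M_{j,k}$ does not depend on $\sigma_k$, because $\mathbf E[e_{j,k}\mid M_{j,k}]=0$.

(b) $\sum_j\int z_i\,d\nu_{j,\sigma}=T(\sigma)$, where $T(\sigma)=\theta\sum_k\sigma_k\alpha_k$.

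Recall that $|e_{j,k}|\le2$. For fixed $z$, Hoeffding's inequality shows that the density is negative with probability at most $\exp(-1/(8\theta^2K))=n^{-4}$ over $\sigma$. The density is always at least $-n$, so the expected negative mass is at most $n^{-3}$.

Let $\mu_{j,\sigma}$ be the normalized positive part of $\nu_{j,\sigma}$. Its $\ell_1$ distance from $\nu_{j,\sigma}$ is at most twice the negative mass. Hence
$$\beta(\sigma)=\sum_j\|\mu_{j,\sigma}-\nu_{j,\sigma}\|_1\quad\text{satisfies}\quad\mathbf E\beta\le2/n^2.$$
The hard distribution draws $\sigma$, and then draws the vector of each node $j$ independently from $\mu_{j,\sigma}$.

*3) A correct estimate locates $T(\sigma)$.* Let $S$ be the sum of $z_i$ over the nodes, so that $y_i=v(n+S)/2$. Put $\hat S=2Y_i/v-n$. If $|Y_i-y_i|\le\varepsilon N$, then $|\hat S-S|\le4\varepsilon nd\le\theta n/40$.

Given $\sigma$, the variance of $S$ is at most $n$, and by (b) its mean is within $\beta(\sigma)$ of $T(\sigma)$. For small $c$, Chebyshev's inequality gives
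$$\Pr\big[|S-T(\sigma)|>\theta n/40\big]\le\Pr[\beta>1]+\frac n{(\theta n/40-1)^2}\le\frac1{100}.$$
Outside this event, a correct estimate has $|\hat S-T(\sigma)|\le\theta n/20$.

*4) Half of the seeds cannot locate it.* Fix $k$ with $\alpha_k\ge n/2$, and obtain $\sigma'$ from $\sigma$ by resampling $\sigma_k$. By (a), the joint laws of the $n$ messages of seed $k$ under $\sigma$ and under $\sigma'$ are within total variation distance $\beta(\sigma)+\beta(\sigma')$. We may therefore generate the messages from $\sigma'$, changing the probability that $|\hat S-T(\sigma)|\le\theta n/20$ by at most $4/n^2$.

Given $\sigma'$ and these messages, $\hat S$ is fixed, while $T(\sigma)$ is uniform on an interval of length $2\theta\alpha_k\ge\theta n$. So seed $k$ is correct on item $i$ with probability at most $\frac1{10}+\frac4{n^2}+\frac1{100}\le\frac18$.

Averaged over all seeds, the success probability is at most $\frac12+\frac1{16}<\frac23$, a contradiction. ■

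If all items must be estimated correctly at once, the adversary can attack each seed on a different item. Then a small number of seeds saves at most the word length.

*Theorem 4.2:* Let $K\le c/(n\sqrt\varepsilon)$. Suppose that, on every input, a one-round $K$-seed algorithm has $\max_i|Y_i-y_i|\le\varepsilon N$ with probability at least $2/3$. Then its cost is $\Omega(n/\varepsilon)$.

*Proof:* Take $d=\lfloor1/(16\varepsilon)\rfloor$, so that $nK/\sqrt d\le6c$. Suppose that the cost is at most $10^{-4}nd$. Choose independent uniform items $i_1,\dots,i_K\in[d]$, common to all nodes. All quantities below are computed for fixed items and then averaged over this choice.

Fix a node $j$, let $z$ be uniform, and put $\Gamma_k=(M_{j,k},z_1,\dots,z_{i_k-1})$. From $(\Gamma_k,z_{i_k})$ and fresh coins, generate a sign $\sigma_k$ that is uniform given $\Gamma_k$. By randomly flipping only the likelier value of $z_{i_k}$, we can do this with
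$$\Pr[\sigma_k\ne z_{i_k}\mid\Gamma_k]=\tfrac12|\mathbf E[z_{i_k}\mid\Gamma_k]|.$$
By the chain rule, $I(z_{i_k};\Gamma_k)$ averages at most $H(M_{j,k})/d$. By (3) and the inequalities of Pinsker and Jensen, $\Pr[\sigma_k\ne z_{i_k}]$ averages at most $1/100$ over $j$ and $k$.

Write $\sigma_{-k}$ for the other signs. Since $\sigma_k$ is independent of $\Gamma_k$, data processing gives
$$I(\sigma_k;M_{j,k},\sigma_{-k})\le I(\sigma_k;\sigma_{-k}\mid\Gamma_k)\le I(z_{i_k};\sigma_{-k}\mid\Gamma_k).$$
The law of $(z,\sigma_{-k})$ does not depend on $i_k$. By the chain rule, the right side therefore averages at most $H(\sigma_{-k})/d\le K/d$. In particular, the relative entropy of $\sigma$ from the uniform distribution averages at most $K^2/d$. By Pinsker's inequality, in total variation,

- $\sigma$ is within $K/\sqrt d$ of uniform;
- $(M_{j,k},\sigma)$ is within $\sqrt{K/d}$ of a law that is invariant under flipping $\sigma_k$.

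Now draw one uniform $\sigma\in\{-1,1\}^K$. Let each node independently draw $z$ from its conditional law given $\sigma$, or arbitrarily if that law is undefined. This changes each node's law of $(z,\sigma)$ by at most $K/\sqrt d$.

On average over $\sigma$, flipping $\sigma_k$ thus changes the law of each $M_{j,k}$ by at most $4K/\sqrt d$. It changes the joint law of all $n$ messages by at most $24c$. So no rule guesses $\sigma_k$ from the messages of seed $k$ with probability above $\frac12+12c$.

On the other hand, for a uniform seed $k$, the expected fraction of nodes with $z_{i_k}\ne\sigma_k$ is at most $1/50$. With probability at least $0.92$ this fraction is at most $1/4$. In that case $\sigma_k(y_{i_k}-nv/2)\ge nv/4\ge2\varepsilon N$, so a correct estimate of $y_{i_k}$ determines $\sigma_k$. Hence $\frac23-0.08\le\frac12+12c$, which is false for small $c$. ■

## V. An Optimal Two-Round Algorithm

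The coordinator will use the first round to test a large pool of sampling plans, and then run one plan that passes. It is not enough to take the first plan that passes, since different seeds could be misled about different plans. We choose the plan so that no two seeds each reject the other's choice. A bad plan is rejected by almost all seeds, so few seeds can choose bad plans.

Put $\lambda=1+\ln K$ and assume
$$n\ge200K^4\lambda^3.\tag{4}$$
By adding fewer than $K$ empty nodes, we may assume that $n=Km$ for an integer $m$. Split the nodes into $K$ blocks of size $m$. In the sampling step of Section III, all nodes of block $l$ use the same permutation $r_l$.

For an array $f\in\mathbb R^{[K]\times[K]}$, define the seminorm
$$\Lambda_k(f)=\sum_{l=1}^K\ \sum_{\rho=r_l(k)}^K\frac{|f(l,\rho)|}\rho .$$
Exactly $\rho$ seeds have $r_l(k)\le\rho$, so $\sum_k\Lambda_k(f)=\|f\|_1$. Let $\eta=1/100$ and $B=13000$.

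*Lemma 5.1:* There are permutations $r_1,\dots,r_K$ with the following property. If $\|f\|_\infty\le m$ and $\|f\|_1>2Bn$, then fewer than $\eta K$ seeds have $\Lambda_k(f)<\|f\|_1/(4K)$.

*Proof:* Choose the permutations independently and uniformly. Fix a set $T$ of at least $\eta K$ seeds. Call $(l,\rho)$ *deficient* if fewer than $\rho|T|/(2K)$ seeds $k\in T$ have $r_l(k)\le\rho$. By the Chernoff bound for sampling without replacement, this has probability at most $e^{-\eta\rho/8}$.

The number $D_l$ of deficient pairs in block $l$ is at most the largest deficient $\rho$. Hence
$$\mathbf Ee^{\eta D_l/16}\le1+\sum_{\rho\ge1}e^{-\eta\rho/16}\le1601,$$
and $\Pr[\sum_lD_l>BK]\le(1601e^{-B/1600})^K<2^{-K}$. Fix permutations for which every such $T$ has at most $BK$ deficient pairs.

These pairs contribute at most $BKm=Bn$ to $\|f\|_1$. Therefore every such $T$ satisfies
$$\sum_{k\in T}\Lambda_k(f)\ge\frac{|T|}{2K}(\|f\|_1-Bn)\ge\frac{|T|\,\|f\|_1}{4K}.$$
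So $T$ cannot consist only of seeds with $\Lambda_k(f)<\|f\|_1/(4K)$. ■

*Testing a plan.* Fix an item, with $a$ and $A$ as in Section III. Let $V(l,\rho)$ be the number of nodes $j$ in block $l$ with $a_j\ge\rho$. Then $\|V\|_1=A$. Put $Z_k=\Lambda_k(V)$, so that $\sum_kZ_k=A$. Seed $k$ is *active* for this item if $Z_k>20Bm$. In that case, let $p_k$ be the least power of two that is at least $Z_k/K$.

A *plan* $s$ lists, for each block, an infinite sequence of nodes of that block. Let $V_{s,p}(l,\rho)$ be $m/p$ times the number of terms with $a_j\ge\rho$ among the first $p$ terms for block $l$. Then $\|V_{s,p}\|_1$ is the usual sample estimate of $A$, and $\|V_{s,p}-V\|_\infty\le m$. An active seed $k$ *rejects* the plans in
$$H_k=\{s:\Lambda_k(V_{s,p_k}-V)>2m\}.$$

After the first round under seed $k$, the coordinator knows which nodes of block $l$ have $a_j\ge\rho$, for every $\rho\ge r_l(k)$. It can thus compute $Z_k$, $p_k$ and $H_k$ without further communication.

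*Lemma 5.2:* Let $h=\lceil16K^2\lambda^2\rceil$ and $q=4^h$. There is a pool of $q$ plans such that, for every $a$, every active seed rejects fewer than $h$ of them.

*Proof:* Choose all terms of all plans independently and uniformly within their blocks. Fix $a$, an active seed $k$ and one plan $s$. Put $p=p_k$ and $W=\Lambda_k(V_{s,p}-V)$.

The entry $V_{s,p}(l,\rho)$ has mean $V(l,\rho)$ and variance at most $mV(l,\rho)/p$. The weights $1/\rho$ in $\Lambda_k$ sum to at most $K\lambda$. By Cauchy–Schwarz and (4),
$$\mathbf EW\le\sqrt{(m/p)K\lambda Z_k}\le K\sqrt{m\lambda}\le m.$$

Write $V_{s,p}=\sum_tX_t$, with one nonnegative array for each of the $Kp$ independent draws. Since $p\ge m/K$, we have $\Lambda_k(X_t)\le m\lambda/p\le K\lambda$. Also $\sum_t\mathbf E\Lambda_k(X_t)=Z_k$, so
$$\sum_t\mathbf E[\Lambda_k(X_t)^2]\le(m\lambda/p)Z_k\le mK\lambda.$$

We now use Yurinskii's martingale argument [14]. Let $W_t$ be the value of $W$ with $X_t$ replaced by zero. It does not depend on draw $t$, and $|W-W_t|\le\Lambda_k(X_t)$. With $\mathbf E_t$ denoting expectation given the first $t$ draws, the $t$-th martingale difference of $W$ equals $(\mathbf E_t-\mathbf E_{t-1})(W-W_t)$. It is at most $2K\lambda$ in absolute value, and its conditional variance is at most $\mathbf E[\Lambda_k(X_t)^2]$.

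Freedman's inequality [5] states that a martingale with differences at most $b$ and total conditional variance at most $\Sigma$ exceeds its mean by $x$ with probability at most $\exp(-x^2/(2\Sigma+2bx/3))$. Thus
$$\Pr[W>2m]\le\exp\Big(-\frac{3m}{10K\lambda}\Big)\le e^{-\tau},\qquad\tau=\frac n{4K^2\lambda}.$$

By (4), $\ln q\le25K^2\lambda^2\le\tau/2$. The plans are independent, so
$$\Pr[|H_k|\ge h]\le(qe^{-\tau})^h\le e^{-\tau h/2}\le e^{-2n\lambda}.$$
There are at most $K^{n+1}<e^{2n\lambda}$ pairs $(a,k)$, and a union bound completes the proof. ■

*Choosing a plan.* Following Erdős [4], fix a tournament on the pool in which, for every set of at most $h$ plans, some plan outside the set beats all its members. A random tournament lacks this property with probability at most $q^h(1-2^{-h})^{q-h}$, which is less than 1 because $h\ge16$.

Under seed $k$, the algorithm runs the first round and then treats each item as follows.

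1. If $k$ is not active, it estimates $A$ by 0. This covers all items that were not reported.
2. Otherwise, it takes the first plan $s_k\notin H_k$ that beats every plan in $H_k$.
3. It requests $a_j$ from the first $p_k$ nodes that $s_k$ lists in each block, and estimates $A$ by $\|V_{s_k,p_k}\|_1$.

The requests for all items are sent together.

*Theorem 5.3:* Under (4), there is an accurate two-round $K$-seed algorithm with cost $O(n\log u/(\varepsilon K))$. This is optimal up to a constant factor for any number of rounds.

*Proof:* Take $w=\varepsilon N/((80B+1)n)$. Say that a seed *fails* on an item if its estimate of $A$ is off by more than $80Bn$. A seed that does not fail has $|Y_i-y_i|\le\varepsilon N$.

Fix $p$, and let $F$ be the set of failing active seeds with $p_k=p$. We claim that $|F|\le2\eta K$. Count the ordered pairs $(k,k')\in F^2$ with $s_k\notin H_{k'}$.

If $s_k\in H_{k'}$, then $s_{k'}$ beats $s_k$. So for distinct $k,k'$ we cannot have both $s_k\in H_{k'}$ and $s_{k'}\in H_k$. Moreover $s_k\notin H_k$. The count is therefore at least $|F|^2/2$.

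For $k\in F$, the array $f=V_{s_k,p}-V$ has $\|f\|_1>80Bn$. By Lemma 5.1, all but fewer than $\eta K$ seeds $k'$ have $\Lambda_{k'}(f)>20Bm>2m$. For $k'\in F$, this inequality means that $s_k\in H_{k'}$. The count is therefore at most $\eta K|F|$, which proves the claim.

By Markov's inequality, at most $K/10$ seeds have $Z_k>10A/K$. We distinguish two cases.

1) $A\le2Bn$. Every seed with $Z_k\le10A/K$ is inactive, and its estimate 0 does not fail.

2) $A>2Bn$. By Lemma 5.1 applied to $V$, all but at most $(1/10+\eta)K$ seeds satisfy
$$A/(4K)\le Z_k\le10A/K.$$
If such a seed is inactive, then $A\le80Bn$ and it does not fail. Among the active ones, $p_k$ takes at most 7 values, so at most $14\eta K$ of them fail.

In both cases at most $(1/10+15\eta)K=K/4$ seeds fail, so the algorithm is accurate.

An active seed makes $Kp_k\le2Z_k$ requests for the item, which averages at most $2A/K$ over the seeds. Summed over all items, this is at most $2N/(wK)$. Together with (2), the expected communication is $O(n/(\varepsilon K))$ words. Optimality is Theorem 3.4. ■

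## VI. Remarks and Open Problems

Our results concern communication and random bits only. The tables depend on $n$ and $K$ but not on the data, and we have not constructed them explicitly. The two-round algorithm has large constants and examines exponentially many plans, so we make no claim that it is practical.

We have not determined the interactive cost of accurate algorithms beyond the range (4). Theorem 3.4 shows that $\Omega(\sqrt n)$ seeds are needed to reach $O(\sqrt n/\varepsilon)$ words, and Theorem 3.2 shows that $n$ seeds suffice. It is open whether $\frac12\log n+O(1)$ random bits are enough. For accurate one-round algorithms, a factor of $\log u\sqrt{\log n}$ separates our bounds.
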